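\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Accelerated Dual Decomposition with Uncertified Local Solvers: the Optimal Rate for Feasible but Rarely Accurate Local Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dual decomposition for separable, strongly convex problems with linear coupling constraints when the accuracy of the local solvers cannot be certified. Every local solution is feasible, but its error is unknown and may be arbitrarily large. We only assume that the $T$ rounds contain $pT$ disjoint intervals, at unknown and possibly adversarial positions, in each of which every sub-system is at least once accurate to a tolerance of order $T^{-3}$. We propose an algorithm whose output is within $O(p^{-3/2}T^{-1})$ of the optimal solution, provided that $p^3T$ exceeds a constant multiple of $\log^2T$. The rate of the exact fast alternating minimization algorithm is therefore retained, without logarithmic loss, for every fixed $p>0$. The algorithm needs $p$, $T$, a bound on an optimal multiplier and a coarse starting point, and it computes a constant number of network-wide scalar sums per round. We also prove a matching lower bound for all deterministic and randomized algorithms that access the local constraints only through the local solvers. In this range of $T$, not knowing which solutions are accurate thus costs a factor of exact order $p^{-1/2}$. We apply the results to distributed optimization and distributed MPC.
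\end{abstract}

\section{Introduction}

Dual decomposition solves a large convex problem by sending a multiplier to each sub-system and asking it for the minimizer of a small local problem. The alternating minimization algorithm (AMA) \cite{tseng} and its accelerated variant FAMA \cite{goldstein} are methods of this type, and both are used in distributed model predictive control (MPC). For strongly convex costs and exact local solutions, $T$ rounds of FAMA bring the primal iterate within $O(1/T)$ of the optimum \cite{beck}.

In \cite{pu}, Pu, Jones and Zeilinger asked which local errors these methods can tolerate. Using \cite{schmidt}, they bounded the suboptimality by a weighted sum of all errors. For distributed problems they imposed two requirements on the local solutions. The solutions must be feasible, and their errors must decrease at a prescribed rate, which is enforced by certifying the number of local iterations.

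The first requirement is easy to meet, since a sub-system can always repeat an earlier solution. The second excludes heuristics, learned approximations of the solution map, and solvers that may stop early without saying so. For such a solver one may know how often it succeeds, but not when. Moreover, its successes need not be random. A warm-started solver succeeds most easily when its previous solution is still optimal, which is when its answer is least informative. In this paper we keep the first requirement, drop the second, and determine the best possible rate.

Most earlier work controls the error in every round. In \cite{devolder} and \cite{necoara}, the authors quantify how accelerated methods accumulate bounded errors. In \cite{vasin}, a fixed relative gradient error is shown to rule out the accelerated rate. Adversarial errors with a total budget are studied in \cite{gosgens} for nonsmooth problems, and oracles whose accuracy is described probabilistically are surveyed in \cite{berahas}. Closest to our setting are inexact bundle methods, which use the fact that a feasible local solution gives a valid bound on the dual function. In \cite{kiwiel}, the final accuracy is limited by the size of the errors. In \cite{oliveira}, the algorithm can demand accuracy when it needs it. In \cite{malick}, cuts of uncontrolled quality supplement an oracle of controlled quality. To our knowledge, no accelerated rate was known when the accurate answers are a minority and cannot be identified.

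The contributions are as follows.
\begin{itemize}
\item We propose an algorithm, rollback AMA, for feasible local solutions with arbitrary errors. Its guarantee depends only on the number of \emph{epochs}, that is, intervals in which every sub-system is accurate at least once. The sub-systems need not be accurate in the same round.
\item We show that $pT$ disjoint epochs in $T$ rounds give a primal error of $O(p^{-3/2}T^{-1})$, and an objective error and constraint violation of $O(p^{-3}T^{-2})$. This holds under Assumption~\ref{as:problem}, for known $p$ and $T$ with $p^3T\ge2200(\log_2T)^2$.
\item We prove that the primal error cannot be improved by more than a constant factor, even by a randomized algorithm and even if the cost is a known quadratic. The lower bound assumes that the local constraints are accessible only through the solver.
\item We apply the algorithm to the distributed optimization and MPC problems of \cite{pu}. Unlike the methods in \cite{pu}, it needs a few network-wide scalar sums per round in addition to the exchanges between neighbours.
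\end{itemize}

Several ingredients are known. The smoothed duality gap comes from \cite{nesterov}. Queries between an incumbent and the optimizer of a model appear in \cite{wentges} and in accelerated bundle-level methods \cite{lan}. One-sided lies and backtracking after a contradiction are classical in noisy search \cite{rivest,feige}. The lower bound uses chains of hidden directions \cite{nemirovsky,woodworth}. The new elements are a step length matched to a waiting time, which produces the exponent $3/2$, and a randomly restarted chain showing that this exponent is necessary. The numerical constants have not been optimized.

\section{Preliminaries}

\subsection{Notation}

Norms are Euclidean, and $\|A\|$ is the induced norm. A function $f$ is $\sigma$-strongly convex if $f-\frac\sigma2\|\cdot\|^2$ is convex. We write $x=(x_1,\dots,x_M)$, $\C=\C_1\times\dots\times\C_M$ and $A=[A_1,\dots,A_M]$, where $A\neq0$.

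\subsection{The problem and the local errors}

\begin{problem}\label{pr:main}
\[
\min_{x\in\C}\ f(x)=\sum_{i=1}^Mf_i(x_i)\qquad\text{s.t.}\quad Ax=c .
\]
\end{problem}
The Lagrangian and the dual function are
\[
\Lag(x,\lambda)=f(x)+\langle\lambda,c-Ax\rangle,\qquad D(\lambda)=\min_{x\in\C}\Lag(x,\lambda).
\]
At a multiplier $y$, sub-system $i$ has to minimize $\Lag_i(x_i,y)=f_i(x_i)-\langle y,A_ix_i\rangle$ over $\C_i$. This is the local step of AMA. We measure the error of a feasible point by
\[
\Delta_i(x_i,y)=\Lag_i(x_i,y)-\min_{\C_i}\Lag_i(\cdot,y),\qquad
\Delta(x,y)=\sum_i\Delta_i(x_i,y)=\Lag(x,y)-D(y).
\]

\begin{assumption}\label{as:problem}
With $L=\|A\|^2/\sigma$, we assume that
\begin{itemize}
\item each $f_i$ is real-valued and $\sigma$-strongly convex, and each $\C_i$ is closed and convex;
\item there are $x^\star\in\C$ and $\lambda^\star$ with $Ax^\star=c$ and $f^\star:=f(x^\star)=D(\lambda^\star)$, and a number $R>0$ with $\|\lambda^\star\|\le R/2$ is known;
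\item a point $x^0\in\C$ with $\Delta(x^0,0)\le LR^2$ is given.
\end{itemize}
\end{assumption}

\begin{lemma}\label{le:shift}
For $x\in\C$ and all $y,y'$,
\[
\Delta_i(x_i,y')\le2\Delta_i(x_i,y)+\tfrac1\sigma\|A_i^T(y'-y)\|^2,\qquad
\Delta(x,y')\le2\Delta(x,y)+L\|y'-y\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $x_i^\circ$ be the local minimizer at $y$, and let $g=A_i^T(y'-y)$. For every $x_i'\in\C_i$, strong convexity gives
\[
\Lag_i(x_i',y')\ge\Lag_i(x_i^\circ,y)+\tfrac\sigma2\|x_i'-x_i^\circ\|^2-\langle g,x_i'\rangle
\ge\Lag_i(x_i^\circ,y)-\langle g,x_i^\circ\rangle-\tfrac1{2\sigma}\|g\|^2 .
\]
Hence $\Delta_i(x_i,y')\le\Delta_i(x_i,y)+\langle g,x_i^\circ-x_i\rangle+\frac1{2\sigma}\|g\|^2$. The inner product is at most $\frac\sigma2\|x_i-x_i^\circ\|^2+\frac1{2\sigma}\|g\|^2$, and $\frac\sigma2\|x_i-x_i^\circ\|^2\le\Delta_i(x_i,y)$. This proves the first inequality. Summing over $i$ gives the second.
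\end{IEEEproof}

\subsection{The smoothed duality gap}

For $\mu>0$, let
\[
\Lag_\mu(x,\lambda)=\Lag(x,\lambda)-\tfrac\mu2\|\lambda\|^2,\qquad
D_\mu(\lambda)=D(\lambda)-\tfrac\mu2\|\lambda\|^2,\qquad
P_\mu(x)=\max_{\|\lambda\|\le R}\Lag_\mu(x,\lambda).
\]
The maximizer $z_\mu(x)$ is the projection of $(c-Ax)/\mu$ onto the ball of radius $R$, so $P_\mu$ can be evaluated without a local solver. Weak duality gives $D_\mu\le f^\star$, and strong concavity gives
\begin{equation}\label{eq:concave}
\Lag_\mu(x,\lambda)\le P_\mu(x)-\tfrac\mu2\|\lambda-z_\mu(x)\|^2\qquad\text{for }\|\lambda\|\le R .
\end{equation}

\begin{lemma}\label{le:penalty}
Let Assumption~\ref{as:problem} hold, and let $x,x'\in\C$.
\begin{itemize}
\item[(a)] $P_\mu(x)\ge f^\star-\mu R^2/2$. If $P_\mu(x)\le f^\star+\mu R^2$, then
\[
\|x-x^\star\|^2\le3\mu R^2/\sigma,\qquad\|Ax-c\|\le3\mu R,\qquad|f(x)-f^\star|\le2\mu R^2 .
\]
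\item[(b)] The midpoint $x''=(x+x')/2$ satisfies
\[
P_\mu(x)-P_\mu(x'')\ge\tfrac12\big(P_\mu(x)-P_\mu(x')\big)+\tfrac\mu4\|z_\mu(x'')-z_\mu(x)\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) We have $\Lag(x,\lambda^\star)\ge f^\star+\frac\sigma2\|x-x^\star\|^2$. Maximizing over $\lambda=\lambda^\star+v$ with $\|v\|\le R/2$ gives
\[
P_\mu(x)\ge f^\star+\tfrac\sigma2\|x-x^\star\|^2+\tfrac R2\|Ax-c\|-\tfrac\mu2R^2 .
\]
This yields every claim except the last, which follows from $f^\star-\frac R2\|Ax-c\|\le f(x)\le P_\mu(x)$.

(b) Let $z''=z_\mu(x'')$. By convexity, $P_\mu(x'')\le\frac12\Lag_\mu(x,z'')+\frac12\Lag_\mu(x',z'')$. Apply \eqref{eq:concave} to the first term and bound the second by $\frac12P_\mu(x')$.
\end{IEEEproof}

\section{Rollback alternating minimization algorithm}

\subsection{Uncertified local solvers}

In round $k$, the algorithm announces a \emph{query} $y^k$, and the solver of sub-system $i$ returns a \emph{report} $\tilde x_i^k\in\C_i$. The report may depend in any way on the problem and on the history of the algorithm.

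\begin{definition}\label{de:epoch}
An interval $I$ of rounds is an \emph{$\epsilon$-epoch} if
\[
\sum_{i=1}^M\min_{k\in I}\Delta_i(\tilde x_i^k,y^k)\le\epsilon .
\]
\end{definition}
A single round in which all reports are exact is a $0$-epoch. The algorithm is never told where the epochs are.

\subsection{The algorithm}

The parameters are integers $r\ge1$ and $J\ge0$. Set $N=2^J$ and, for each \emph{scale} $j=0,\dots,J$,
\begin{equation}\label{eq:param}
\mu_j=\frac L{4^j},\qquad t_j=\min\Big\{1,\frac{\sqrt r}{2^j}\Big\},\qquad
w_j=\frac{\mu_j}{\mu_j+2Lt_j},\qquad\epsilon=\frac{LR^2}{8rN^3}.
\end{equation}
Algorithm~\ref{al:main} keeps one point $\bar x_j\in\C$ for each scale, and a stack of entries $(\lambda,j,\Gamma)$. The subscript of $\bar x_j$ refers to the scale. An entry stands for the claim
\begin{equation}\label{eq:claim}
P_{\mu_j}(\bar x_j)-D_{\mu_j}(\lambda)\le\Gamma .
\end{equation}
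Reports only bound $D$ from above. They can therefore disprove such a claim, but they cannot confirm it. The algorithm adopts a new claim after $r$ rounds without evidence against it, and withdraws the top claim when it is disproved. To make up for the waiting, it takes steps $t_j$ that are up to $\sqrt r$ times longer than the usual accelerated step $2^{-j}$.

\begin{algorithm}[ht]
\caption{Rollback alternating minimization algorithm (rollback AMA)}\label{al:main}
Initialize $\bar x_0=\dots=\bar x_J=x^0$, the counter $s=0$, and the stack with the single entry $(0,0,6\mu_0R^2)$.

For $k=1,\dots,T$:
\begin{enumerate}
\item Let $(\lambda,j,\Gamma)$ be the top entry and $(\mu,t,w)=(\mu_j,t_j,w_j)$. Query $y^k=(1-t)\lambda+t\,z_\mu(\bar x_j)$.
\item Each sub-system $i$ lets $x_i^k$ minimize $\Lag_i(\cdot,y^k)$ among its last $r$ reports, including $\tilde x_i^k$.
\item If $s>0$ and $\Lag(x,y^k)-\Lag(x^k,y^k)>s\epsilon$, set $s=0$.
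\item (Test.) If $s=0$, set
\[
x=x^k,\qquad x^+=(1-w)\bar x_j+wx,\qquad\delta=P_\mu(\bar x_j)-P_\mu(x^+),\qquad\lambda^+=(1-t)\lambda+t\,z_\mu(x^+),
\]
and check the following two conditions in order.
\begin{enumerate}
\item (Rollback.) If $t<1$ and $P_\mu(\bar x_j)-\Lag_\mu(x,\lambda)>\Gamma$, remove the top entry and end the round.
\item (Descent.) If $\delta\ge w\Gamma/2$, replace $\bar x_j$ by $(\bar x_j+x^+)/2$ and end the round.
\end{enumerate}
\item Increase $s$ by one.
\item (Advance.) If $s=r$, set $s=0$ and $\Gamma^+=(1-t/4)\Gamma$, and proceed as follows.
\begin{enumerate}
\item If $\Gamma^+>\mu R^2$, push $(\lambda^+,j,\Gamma^+)$.
\item If $\Gamma^+\le\mu R^2$ and $j<J$, push $(\lambda^+,j+1,6\mu_{j+1}R^2)$, and replace $\bar x_{j+1}$ by $\bar x_j$ if this lowers $P_{\mu_{j+1}}(\bar x_{j+1})$.
\item If $\Gamma^+\le\mu R^2$ and $j=J$, push nothing. This advance is called \emph{terminal}.
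\end{enumerate}
\end{enumerate}
Output $\bar x=\bar x_J$.
\end{algorithm}

\subsection{Convergence of rollback AMA}

Assumption~\ref{as:problem} is in force throughout this section. We call rollbacks, descents and advances \emph{events}. All multipliers in the algorithm lie in the ball of radius $R$. By Lemma~\ref{le:penalty}(b) and Step~6(b), each value $P_{\mu_j}(\bar x_j)$ is non-increasing over time. Every entry has $\mu R^2<\Gamma\le6\mu R^2$. Since $2^{-j}\le t\le2^{-j}\sqrt r$, the definitions in \eqref{eq:param} give
\begin{equation}\label{eq:bounds}
\frac{Lt^2}\mu\le r,\qquad\frac tw\le3r,\qquad\frac1w\le3\cdot2^j\sqrt r,\qquad r\epsilon\le\frac{t\Gamma}8 .
\end{equation}

Every event leaves $s=0$, so the next round performs a test. Consequently, in any round $k$, the most recent test (possibly that of round $k$) used the same top entry, the same $\bar x_j$ and the same query as Step~1 of round $k$. Its point $x$ satisfies
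\begin{equation}\label{eq:timer}
\Delta(x,y^k)\le\Delta(x^k,y^k)+s\epsilon ,
\end{equation}
where $s\le r-1$ is the value of the counter after Step~3.

The first lemma describes a single test.

\begin{lemma}\label{le:test}
If a test at the query $y$ causes no rollback, then, with the value of $\bar x_j$ used in that test,
\begin{equation}\label{eq:test}
P_\mu(\bar x_j)-D_\mu(\lambda^+)\le(1-t)\Gamma+\frac{t\delta}w+2\Delta(x,y).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $P=P_\mu(\bar x_j)$, $z=z_\mu(\bar x_j)$ and $z^+=z_\mu(x^+)$. By convexity of $f$ and \eqref{eq:concave},
\[
P-\delta=\Lag_\mu(x^+,z^+)\le(1-w)\big(P-\tfrac\mu2\|z^+-z\|^2\big)+w\Lag_\mu(x,z^+).
\]
Since $(1-w)\mu/(2w)=Lt$, this gives
\[
\Lag_\mu(x,z^+)\ge P-\delta/w+Lt\|z^+-z\|^2 .
\]
As there is no rollback, $(1-t)\Lag_\mu(x,\lambda)\ge(1-t)(P-\Gamma)$. Concavity of $\Lag_\mu(x,\cdot)$ now yields
\[
\Lag_\mu(x,\lambda^+)\ge P-(1-t)\Gamma-t\delta/w+Lt^2\|z^+-z\|^2 .
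\]
Finally, $D_\mu(\lambda^+)=\Lag_\mu(x,\lambda^+)-\Delta(x,\lambda^+)$. Since $\lambda^+-y=t(z^+-z)$, Lemma~\ref{le:shift} gives $\Delta(x,\lambda^+)\le2\Delta(x,y)+Lt^2\|z^+-z\|^2$.
\end{IEEEproof}

We call an advance in round $k$ \emph{sound} if $\Delta(x,y^k)\le r\epsilon$. The algorithm cannot recognize sound advances, but it never undoes them.

\begin{lemma}\label{le:sound}
If a sound terminal advance occurs, then the output satisfies $P_{\mu_J}(\bar x)\le f^\star+\mu_JR^2$. The number of sound non-terminal advances is at most $9(J+1)+18N/\sqrt r-1$.
\end{lemma}
\begin{IEEEproof}
The test on which an advance is based caused neither a rollback nor a descent, so $\delta<w\Gamma/2$. For a sound advance, \eqref{eq:test} and \eqref{eq:bounds} give
\[
P_\mu(\bar x_j)-D_\mu(\lambda^+)\le(1-t)\Gamma+t\Gamma/2+t\Gamma/4=\Gamma^+ .
\]
The first statement follows from $D_\mu\le f^\star$ and the monotonicity of $P_{\mu_J}(\bar x_J)$.

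The same inequality shows that an entry pushed by a sound advance in Step~6(a) satisfies \eqref{eq:claim}. So does an entry pushed by a sound advance in Step~6(b), because
\[
D_{\mu_{j+1}}\ge D_{\mu_j},\qquad P_{\mu_{j+1}}\le P_{\mu_j}+\tfrac32\mu_{j+1}R^2,\qquad\Gamma^+\le4\mu_{j+1}R^2 .
\]
Once \eqref{eq:claim} holds, it continues to hold by monotonicity. Since $\Lag_\mu(x,\lambda)\ge D_\mu(\lambda)$ for every $x\in\C$, such an entry is never removed. The final stack therefore contains all these entries. It also contains the initial entry, which is never removed because $t_0=1$.

The stack holds at most $\lceil4\ln6/t_j\rceil\le9/t_j\le9(1+2^j/\sqrt r)$ entries of scale $j$. Summing over $j$ proves the second statement.
\end{IEEEproof}

We call an $\epsilon$-epoch \emph{short} if it has at most $r$ rounds. The next two lemmas show that a short epoch makes progress unless it is interrupted by an advance or a rollback.

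\begin{lemma}\label{le:quiet}
Suppose that a short epoch ends in round $k$ and contains no event. Then a sound advance occurs in one of the next $r-1$ rounds, unless the run ends first.
\end{lemma}
\begin{IEEEproof}
The query is a constant $y$ during the epoch. By Step~2, $\Delta(x^k,y)\le\epsilon$, and \eqref{eq:timer} gives $\Delta(x,y)\le(s+1)\epsilon\le r\epsilon$. In the following rounds the counter is at least $s+1$, whereas the difference examined in Step~3 is at most $\Delta(x,y)$. Step~3 therefore does not reset the counter, no test takes place, and the counter reaches $r$. The resulting advance is sound.
\end{IEEEproof}

\begin{lemma}\label{le:descent}
Fix a scale $j$. There are at most $21r^2(j+1)+162\cdot2^j\sqrt r$ disjoint short epochs that contain a descent at scale $j$ but no advance and no rollback.
\end{lemma}
The proof is given in Section~\ref{se:appA}. It has to allow for the possibility that false claims have carried the algorithm to a fine scale while $\bar x_j$ is still far from optimal. We can now state the main upper bound.

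\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:problem} hold, and let all reports be feasible. Suppose that the $T$ rounds of Algorithm~\ref{al:main} contain $G$ disjoint $\epsilon$-epochs, with $\epsilon$ as in \eqref{eq:param} and
\begin{equation}\label{eq:G}
G>\frac{3T}r+342N\sqrt r+11r^2(J+2)^2 .
\end{equation}
Then the output $\bar x\in\C$ satisfies
\begin{equation}\label{eq:rates}
\|\bar x-x^\star\|\le\frac{\sqrt3\,\|A\|R}{\sigma N},\qquad
\|A\bar x-c\|\le\frac{3LR}{N^2},\qquad
|f(\bar x)-f^\star|\le\frac{2LR^2}{N^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Suppose that no sound terminal advance occurs. We divide the $G$ epochs into three groups.
\begin{itemize}
\item \emph{Epochs that are not short, or contain an advance or a rollback.} At most $T/r$ epochs are not short. There are at most $T/r$ advances, and no more rollbacks than advances. This group has at most $3T/r$ members.
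\item \emph{Short epochs without an event.} By Lemma~\ref{le:quiet}, each ends within $r-1$ rounds of a later sound advance or of round $T$. By Lemma~\ref{le:sound}, there are at most $9r(J+1)+18N\sqrt r$ of them.
\item \emph{The remaining epochs.} Summing the bound of Lemma~\ref{le:descent} over $j$ gives at most $\frac{21}2r^2(J+1)(J+2)+324N\sqrt r$.
\end{itemize}
The total is at most the right-hand side of \eqref{eq:G}, a contradiction. Hence a sound terminal advance occurs. Lemma~\ref{le:sound} and Lemma~\ref{le:penalty}(a), with $\mu_J=L/N^2$, give \eqref{eq:rates}.
\end{IEEEproof}

\begin{corollary}\label{co:rate}
Let Assumption~\ref{as:problem} hold, let $p\in(0,1]$, and let $T\ge2$ satisfy $p^3T\ge2200(\log_2T)^2$. Choose $r=\lceil6/p\rceil$, and let $N$ be the largest power of two not exceeding $pT/(1368\sqrt r)$. If all reports are feasible and the run contains at least $pT$ disjoint $\epsilon$-epochs, then \eqref{eq:rates} holds with $N\ge p^{3/2}T/7240$. In particular,
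\[
\|\bar x-x^\star\|\le13000\,\frac{\|A\|R}{\sigma\,p^{3/2}\,T}.
\]
\end{corollary}
\begin{IEEEproof}
We have $r\le7/p$. The hypothesis implies $T\ge2200$ and $pT/(1368\sqrt r)\ge1$, so $N$ is well defined and $N\ge pT/(2736\sqrt r)\ge p^{3/2}T/7240$. The first two terms in \eqref{eq:G} are at most $pT/2$ and $pT/4$. Since $4N\le T$, the third is at most $539p^{-2}(\log_2T)^2<pT/4$.
\end{IEEEproof}

\subsection{Discussion}

\begin{remark}
The errors need not be summable, vanishing or bounded. Even the fraction $p$ may tend to zero, since the condition on $T$ in Corollary~\ref{co:rate} holds as soon as $pT\ge14(T\log_2T)^{2/3}$.
\end{remark}

\begin{remark}\label{re:flag}
If exact reports were flagged, each query could be repeated until every sub-system had raised its flag. Then $pT$ disjoint $0$-epochs would complete at least $pT$ steps of exact FAMA, and the error would be $O(p^{-1}T^{-1})$. Section~\ref{se:lower} shows that without flags the additional factor $p^{-1/2}$ is unavoidable.
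\end{remark}

\begin{remark}
Feasibility is what allows the accurate rounds to be a minority. Without it, a solver could answer for one problem in the odd rounds and for a second problem in the even rounds. If the two problems have the same known data and different solutions, no algorithm can converge on both, even for $p=1/2$.
\end{remark}

\section{Rollback AMA for distributed optimization and distributed MPC}

\subsection{Distributed optimization problem}

As in \cite{pu}, let each sub-system own one block of a global variable $v$. The selection matrix $E_i$ extracts the blocks of sub-system $i$ and of its neighbours.

\begin{problem}\label{pr:dist}
\[
\min_{x,v}\ \sum_{i=1}^Mf_i(x_i)\qquad\text{s.t.}\quad x_i\in\C_i,\quad x_i=E_iv,\quad i=1,\dots,M .
\]
\end{problem}
Let $E$ stack the matrices $E_i$, and suppose that the network has at least one edge. Eliminating $v$ gives Problem~\ref{pr:main} with $c=0$ and the orthogonal projector $A=I-E(E^TE)^{-1}E^T$. Hence $\|A\|=1$ and $L=1/\sigma$.

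\begin{corollary}\label{co:dist}
Apply Algorithm~\ref{al:main} to Problem~\ref{pr:dist} under the hypotheses of Corollary~\ref{co:rate}, and let $\bar v=(E^TE)^{-1}E^T\bar x$. Then $\bar x$ satisfies all local constraints, and
\[
\|\bar x-x^\star\|=O\Big(\frac R{\sigma p^{3/2}T}\Big),\qquad
\|\bar x-E\bar v\|=O\Big(\frac R{\sigma p^3T^2}\Big),
\]
with absolute constants.
\end{corollary}
\begin{IEEEproof}
This is Corollary~\ref{co:rate}, because $A\bar x=\bar x-E\bar v$.
\end{IEEEproof}

\begin{remark}
Multiplication by $A$ subtracts from each copy the average of all copies of the same block. This is the exchange between neighbours used in \cite{pu}. All queries lie in the range of $A$, so $A^Ty=y$ and the local objective is $f_i(x_i)-\langle y_i,x_i\rangle$. All vectors, including the stack, can be stored blockwise. The decisions and the projections require a constant number of network-wide sums of local costs and inner products per round. The exchanges, the sums and the evaluations of $f_i$ are assumed to be exact.
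\end{remark}

\subsection{Application: distributed model predictive control}

In distributed linear MPC, $x_i$ contains the predicted states and inputs of sub-system $i$ and its neighbours. The set $\C_i$ contains the dynamics and the convex state, input and terminal constraints. Sharing positive definite quadratic stage and terminal costs among the copies makes every $f_i$ strongly convex. Corollary~\ref{co:dist} then applies to any local routine that returns admissible trajectories and produces enough epochs. A sub-system that misses a deadline may repeat its previous trajectory without notifying the others, and such outages may last for many consecutive rounds.

\section{A matching lower bound}\label{se:lower}

We consider all algorithms that know $f$, $A$, $c$, $\sigma$, $R$, $p$, $T$ and $x^0$, and that otherwise learn about $\C$ only from the reports. Queries and output may be arbitrary measurable functions of the earlier reports and of a random seed. One sub-system suffices for the construction, so every exact round is a $0$-epoch.

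\begin{theorem}\label{th:lower}
Let $\sigma,R>0$, $p\in(0,1]$ and $p^2T\ge100$. There are a finite dimension, a quadratic cost $f$ with Hessian $\sigma I$, and a matrix $A$ with $\|A\|=1$, with the following property. For every algorithm there are a compact convex set $\C$ and a point $x^0$ satisfying Assumption~\ref{as:problem} with $c=0$, and a solver whose reports are always feasible, such that with probability at least $2/5$ both of the following hold:
\begin{itemize}
\item at least $pT$ of the $T$ reports are exact;
\item the output $\hat x$ satisfies $\displaystyle\|\hat x-x^\star\|\ge\frac R{2300\,\sigma\,p^{3/2}\,T}$.
\end{itemize}
\end{theorem}

\subsection{The worst-case problem}

Replacing $\C$ by $a\C$ and $f$ by $\sigma a^2f(\cdot/a)$ multiplies distances by $a$ and multipliers by $\sigma a$. It therefore suffices to treat $\sigma=1$ and one value of $R$. Let
\[
q=\max\{1,\lfloor1/(4p)\rfloor\},\quad n=\lfloor T/q\rfloor,\quad H=50n/q,\quad
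R=10H\sqrt{n+1},\quad Y=3H+R/2,\quad K=3Y .
\]
Then $q\ge1/(8p)$. If $q=1$, then $n=T$. If $q\ge2$, then $n\ge4pT-1\ge2pT$. In both cases $n/q\ge p^2T\ge100$.

The variable is $x=(u,\alpha,\beta)\in\mathbb R^m\times\mathbb R\times\mathbb R$, where $m$ is chosen below. We take
\[
f(x)=\tfrac12\|x\|^2+K\alpha,\qquad Ax=u,\qquad c=0 .
\]
Thus $\Lag(x,y)=\frac12\|x\|^2+\ell_x(y)$, where $\ell_x(y)=K\alpha-\langle y,u\rangle$.

The set $\C$ is random. Independently of each other, draw
\begin{itemize}
\item a uniformly random orthonormal system $e_1,\dots,e_{n+1}$ in $\mathbb R^m$;
\item a uniformly random sign $\zeta$;
\item variables $\xi_2,\dots,\xi_{n+1}\in\{0,1\}$ with $\Pr(\xi_k=1)=1/q$.
\end{itemize}
Put $\xi_1=1$. We call $k$ a \emph{restart} if $\xi_k=1$. Define
\begin{equation}\label{eq:chain}
h_k=24\sum_{l\le k}\xi_l,\qquad
\varphi_k(y)=\begin{cases}-8-\langle y,e_k\rangle&\text{if }\xi_k=1,\\[2pt]-\frac12\varphi_{k-1}(y)-\langle y,e_k\rangle&\text{if }\xi_k=0.\end{cases}
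\end{equation}
Let $v^k$ be the point with $\beta=0$ and $\ell_{v^k}=h_k+\varphi_k$. Set
\[
x^0=v^1,\qquad x^\star=(0,H/K,\zeta\sqrt H),\qquad\mathbb B=\{(u,Y/K,0):\|u\|\le1\},
\]
\[
\C^{(k)}=\operatorname{conv}\big(\mathbb B\cup\{v^1,\dots,v^k\}\big),\qquad
\C=\operatorname{conv}\big(\C^{(n+1)}\cup\{x^\star\}\big).
\]
The ball $\mathbb B$ serves only to neutralize queries of very large norm.

Let $\mathcal E_1$ be the event that $\sum_{k\ge2}\xi_k\le2n/q$. By Chebyshev's inequality, it fails with probability at most $q/n\le0.01$.

\begin{lemma}\label{le:valid}
On $\mathcal E_1$, we have $h_{n+1}+24\le H$, every $x\in\C^{(n+1)}$ satisfies $\|x\|^2\le3/2$, and Assumption~\ref{as:problem} holds with the solution $x^\star$.
\end{lemma}
\begin{IEEEproof}
First, $h_{n+1}+24\le48n/q+48\le H$. By induction in \eqref{eq:chain}, $|\varphi_k(0)|\le8$, and the $u$-component of $v^k$ has squared norm at most $4/3$. All points of $\C$ therefore have $0\le\alpha\le1/3$, and the norm bound follows.

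The recursion \eqref{eq:chain} is triangular. Hence there is $\lambda^\star\in\operatorname{span}(e_1,\dots,e_{n+1})$ with $\varphi_k(\lambda^\star)=3H-h_k\in[0,3H]$ for all $k$. By \eqref{eq:chain}, $|\langle\lambda^\star,e_k\rangle|\le5H$, so $\|\lambda^\star\|\le R/2$. We have $\ell_x(\lambda^\star)\ge3H$ for $x=v^k$ and for $x\in\mathbb B$, whereas $\ell_{x^\star}\equiv H$. For each such $x$, using $\langle x^\star,x\rangle\ge0$,
\[
\langle\nabla_x\Lag(x^\star,\lambda^\star),x-x^\star\rangle
=\langle x^\star,x\rangle-\|x^\star\|^2+\ell_x(\lambda^\star)-H\ge H-\tfrac19>0 .
\]
Thus $x^\star$ minimizes $\Lag(\cdot,\lambda^\star)$ over $\C$, and $Ax^\star=0$. Finally, $f\ge0$ on $\C$, so $\Delta(x^0,0)\le f(v^1)\le17\le R^2$.
\end{IEEEproof}

\subsection{The solver}

Divide the first $nq$ rounds into $n$ \emph{cycles} of $q$ rounds. A query $y$ in cycle $k$ is \emph{deep} if $\varphi_k(y)\ge12$, and \emph{shallow} otherwise. The solver returns the minimizer of $\Lag(\cdot,y)$ over $\C^{(k+1)}$ if $y$ is deep, and over $\C^{(k)}$ if $y$ is shallow. After the last cycle it uses $\C^{(n+1)}$. All reports are feasible, and none depends on $\zeta$.

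\begin{lemma}\label{le:exact}
Let $\mathcal E_1$ hold, and let $\eta=1/(8Y)$. Let $y$ be a query in cycle $k$ such that
\begin{equation}\label{eq:orth}
|\langle y,e_l\rangle|\le\eta\|y\|\qquad\text{for all }l>k .
\end{equation}
If $y$ is deep, or if $\xi_{k+1}=1$, then the report is the exact minimizer over $\C$.
\end{lemma}
The proof is given in Section~\ref{se:appB}. The lemma lets the solver collect one exact round per cycle on average, whatever the algorithm does. A deep query earns it one exact round. A cycle of shallow queries earns it $q$ exact rounds with probability $1/q$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Let $\mathcal F_k$ be generated by the seed, $\xi_1,\dots,\xi_k$ and $e_1,\dots,e_k$. Call a query in cycle $k$ \emph{early} if no deep query precedes it in that cycle. The starting point, all reports of earlier cycles and the set $\C^{(k)}$ are $\mathcal F_k$-measurable. Hence so are the early queries of cycle $k$, and so is the indicator $I_k$ that cycle $k$ contains no deep query.

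Given $\mathcal F_k$, each $e_l$ with $l>k$ is uniform on the unit sphere of a subspace of dimension at least $m-n$. For an early query $y$, the conditional mean of $\langle y,e_l\rangle^2$ is therefore at most $\|y\|^2/(m-n)$. Choose $m\ge n+100nT/\eta^2$. Let $\mathcal E_2$ be the event that all early queries satisfy \eqref{eq:orth}. By Markov's inequality and a union bound, $\mathcal E_2$ fails with probability at most $0.01$.

On $\mathcal E_1\cap\mathcal E_2$, Lemma~\ref{le:exact} shows that cycle $k$ contains at least
\[
X_k=(1-I_k)+I_k\,q\,\xi_{k+1}
\]
exact rounds. The variable $X_k$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, it has mean $1$ and variance at most $q$. Hence $\sum_kX_k$ has mean $n$ and variance at most $nq$.

Let $\mathcal E_3$ be the event that $\sum_kX_k\ge pT$. If $q=1$, then $\sum_kX_k=T$ and $\mathcal E_3$ is certain. If $q\ge2$, then $pT\le n/2$, and Chebyshev's inequality shows that $\mathcal E_3$ fails with probability at most $4q/n\le0.04$.

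The sign $\zeta$ is independent of the output and of the three events. For at least one of its two values, $\|\hat x-x^\star\|\ge\sqrt H$. This inequality and all three events therefore hold together with probability at least $0.47$. By averaging, there is a fixed realization of $(\xi,e,\zeta)$ satisfying $\mathcal E_1$ for which they hold with probability at least $0.47$ over the seed. Finally, $H(n+1)\le100n^2/q$ gives
\[
\frac{\sqrt H}R=\frac1{10\sqrt{H(n+1)}}\ge\frac{\sqrt q}{100n}\ge\frac{q^{3/2}}{100T}\ge\frac1{2300\,p^{3/2}T}.
\]
\end{IEEEproof}

\begin{remark}
Corollary~\ref{co:rate} and Theorem~\ref{th:lower} show that, for $\|A\|=1$, $T\ge2$ and $p^3T\ge2200(\log_2T)^2$, the optimal dimension-independent error is
\[
\Theta\Big(\frac R{\sigma\,p^{3/2}\,T}\Big).
\]
It is attained by a deterministic algorithm. For smaller $T$ with $p^2T\ge100$ the lower bound remains valid, but we have not shown that it is attained.
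\end{remark}

\section{Appendix}

\subsection{Proof of Lemma~\ref{le:descent}}\label{se:appA}

\begin{IEEEproof}
Consider one such epoch, and let $k$ be its last round. The top entry $(\lambda,j,\Gamma)$ is constant during the epoch. Let $d$ and $d'$ be the values of $P_\mu(\bar x_j)-f^\star$ before and after the epoch, and let $\Theta=d-d'$. By Lemma~\ref{le:penalty}(b) and \eqref{eq:bounds},
\begin{equation}\label{eq:additive}
\Theta\ge\frac{w\Gamma}4\ge\frac{\mu R^2}{12\cdot2^j\sqrt r}.
\end{equation}

We next derive a multiplicative bound. Within the epoch the query changes only through descents. Lemma~\ref{le:penalty}(b) therefore gives
\[
\sum_l\|y^{l+1}-y^l\|^2\le4t^2\Theta/\mu ,
\]
where the sum runs over consecutive rounds of the epoch. For each sub-system $i$, let $l_i$ attain the minimum in Definition~\ref{de:epoch}. The report of round $l_i$ is among the last $r$ reports in round $k$. By the Cauchy--Schwarz inequality,
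\[
\|A_i^T(y^k-y^{l_i})\|^2\le r\sum_l\|A_i^T(y^{l+1}-y^l)\|^2 .
\]
Applying Lemma~\ref{le:shift} to each sub-system, summing, and using \eqref{eq:bounds}, we obtain
\[
\Delta(x^k,y^k)\le2\epsilon+rL\sum_l\|y^{l+1}-y^l\|^2\le2\epsilon+4r^2\Theta .
\]

Consider the most recent test as of round $k$. By \eqref{eq:timer} and \eqref{eq:bounds}, its point satisfies
\[
\Delta(x,y^k)\le2r\epsilon+4r^2\Theta\le\Gamma/4+4r^2\Theta .
\]
This test caused no rollback. Either $\delta<w\Gamma/2$, or it caused a descent in round $k$, in which case $\delta\le2\Theta$. In both cases $t\delta/w\le\Gamma/2+6r\Theta$. The left-hand side of \eqref{eq:test} is at least $d'$, so
\[
d'\le2\Gamma+14r^2\Theta\le12\mu R^2+14r^2(d-d').
\]
Rearranging, with $[\cdot]_+$ denoting the positive part,
\begin{equation}\label{eq:mult}
[d'-12\mu R^2]_+\le\Big(1-\frac1{15r^2}\Big)[d-12\mu R^2]_+ .
\end{equation}

The quantity $P_\mu(\bar x_j)-f^\star$ does not increase between epochs. By Lemma~\ref{le:shift} and Assumption~\ref{as:problem}, its initial value is at most
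\[
\max_{\|\lambda\|\le R}\Delta(x^0,\lambda)\le3LR^2=3\cdot4^j\mu R^2 .
\]
Since $\exp(21/15)>4$, \eqref{eq:mult} shows that it is at most $13\mu R^2$ after $21r^2(j+1)$ of the epochs in question. By Lemma~\ref{le:penalty}(a), it is never below $-\mu R^2/2$. Hence \eqref{eq:additive} allows at most $13.5\cdot12\cdot2^j\sqrt r=162\cdot2^j\sqrt r$ further epochs.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:exact}}\label{se:appB}

\begin{IEEEproof}
Let $k'=k+1$ if $y$ is deep, and $k'=k$ otherwise. The report $\tilde x$ minimizes $\Lag(\cdot,y)$ over $\C^{(k')}$. We call $x^\star$ and the points $v^l$ with $l>k'$ \emph{hidden}. We first find $x'\in\C^{(k')}$ such that
\begin{equation}\label{eq:margin}
\ell_v(y)\ge\ell_{x'}(y)+3\qquad\text{for every hidden point }v .
\end{equation}

Let $\theta=\varphi_k(y)$. For $v\in\{v^k,\dots,v^{n+1},x^\star\}$, let $\ell_v^0$ be the value of $\ell_v(y)$ obtained by replacing $\langle y,e_l\rangle$ with zero in \eqref{eq:chain} for all $l>k$. By \eqref{eq:orth} and the factor $\frac12$ in the recursion,
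\begin{equation}\label{eq:pert}
|\ell_v(y)-\ell_v^0|\le2\eta\|y\| .
\end{equation}
From a restart after index $k$ until the next restart, the modified recursion takes the values $-8,4,-2,\dots$. Every point at or after such a restart thus has $\ell_v^0\ge h_k+16$. Also $\ell^0_{x^\star}=H\ge h_k+24$. There are three cases.
\begin{itemize}
\item If $y$ is deep and $\xi_{k+1}=0$, the recursion continues with $-\theta/2,\theta/4,-\theta/8,\dots$, where $\theta\ge12$. Then $\ell^0_{v^{k'}}=h_k-\theta/2$, and every hidden point has $\ell_v^0\ge h_k-\theta/8$.
\item If $y$ is deep and $\xi_{k+1}=1$, then $\ell^0_{v^{k'}}=h_k+16$, and every hidden point has $\ell_v^0\ge h_k+22$.
\item If $y$ is shallow and $\xi_{k+1}=1$, then $\ell^0_{v^{k'}}<h_k+12$, and every hidden point has $\ell_v^0\ge h_k+16$.
\end{itemize}
Since $h_k\ge0$, in all three cases every hidden point satisfies
\begin{equation}\label{eq:ideal}
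\ell_v^0\ge\ell^0_{v^{k'}}+4\qquad\text{and}\qquad\ell_v^0\ge\tfrac14\ell^0_{v^{k'}} .
\end{equation}

If $\|y\|\le2Y$, the error in \eqref{eq:pert} is at most $\frac12$. The first inequality in \eqref{eq:ideal} then gives \eqref{eq:margin} with $x'=v^{k'}$.

If $\|y\|>2Y$, let $x'=\frac14v^{k'}+\frac34(y/\|y\|,Y/K,0)$. Then $\ell_{x'}(y)\le\frac14\ell_{v^{k'}}(y)-\frac38\|y\|$. The second inequality in \eqref{eq:ideal} and \eqref{eq:pert} give $\ell_v(y)\ge\frac14\ell_{v^{k'}}(y)-\frac52\eta\|y\|$. Since $(\frac38-\frac52\eta)\,2Y\ge3$, \eqref{eq:margin} holds in this case as well.

Let $g=\nabla_x\Lag(\tilde x,y)$, and let $v$ be hidden. By Lemma~\ref{le:valid}, $|\langle\tilde x,x'\rangle|\le\frac32$ and $|\langle\tilde x,v\rangle|\le\frac32$. For $v=x^\star$, the second bound holds because $\tilde x$ has $\beta=0$ and both $\alpha$-components lie in $[0,\frac13]$. Optimality over $\C^{(k')}$ gives $\langle g,x'-\tilde x\rangle\ge0$. Therefore
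\[
\langle g,v-\tilde x\rangle\ge\langle g,v-x'\rangle=\langle\tilde x,v-x'\rangle+\ell_v(y)-\ell_{x'}(y)\ge0 .
\]
As $\C$ is the convex hull of $\C^{(k')}$ and the hidden points, $\tilde x$ minimizes $\Lag(\cdot,y)$ over $\C$.
\end{IEEEproof}

\end{document}
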